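# A 2-Approximation for $k$-Center Clustering with Outliers on Small Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for $k$-center with $z$ outliers in general metrics collect a summary on one machine, so they need local memory that grows with $k$. The sequential algorithms with the optimal ratio 2 solve a linear program. We obtain ratio 2 with neither ingredient. For every fixed $\delta>0$, we give a randomized MapReduce 2-approximation that works in every metric, for all $k$ and $z$, with $O(n^\delta)$ memory per machine. It opens at most $k$ centers, discards at most $z$ points, and uses $\tilde O(\sqrt{\log n})$ rounds and $O((z+1)n^{2+\delta})$ total memory. Up to $\log\log n$ factors, this round bound equals the best published one for ratio 2 without outliers. The proof has two parts. Greedy clustering in random order gives every point expected weight exactly one, so it suffices to keep the $k$ heaviest clusters and repeat. This greedy process can also be simulated exactly in $\tilde O(\sqrt{\log n})$ rounds.

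## 1 Introduction

The $k$-center problem asks for $k$ centers that minimize the largest distance from a data point to its nearest center. One corrupted point can determine this objective, so Charikar et al. [12] allowed $z$ points to be discarded and gave a greedy 3-approximation. Chakrabarty, Goyal and Krishnaswamy [9] later reached ratio 2 by rounding a linear program, and [10] extended this to centers outside the input. Any smaller ratio is NP-hard, already for $z=0$ [21].

Malkomes et al. [23] brought the problem to MapReduce. In their algorithm, each of $m$ machines picks $k+z$ representatives greedily and weights each by the number of points it represents. One machine then clusters the $m(k+z)$ weighted points, which gives a 13-approximation in two rounds. Other work improves the ratio or the communication in general metrics [19, 20, 22] and in doubling metrics [3, 8]. All of these algorithms need a machine that can hold $k$ points.

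Less is known when the number of clusters exceeds the memory of a machine. There are algorithms for Euclidean $k$-center without outliers [13], and for related objectives in doubling metrics [4]. In a general metric without outliers, any maximal independent set of a suitable threshold graph gives ratio 2 [21]. This yields an RNC algorithm [6] and, by Ghaffari and Uitto [17], an algorithm with $\tilde O(\sqrt{\log n})$ rounds on machines of memory $n^\delta$. Here $\tilde O$ hides powers of $\log\log n$.

With outliers this reduction fails, because the independent set may consist of outliers that each capture a small piece of a true cluster. Random choices of centers have been used against this difficulty [15], at the price of extra outliers, together with either extra centers or a success probability exponentially small in $k$. Malkomes et al. regarded the known algorithm for outliers as harder to parallelize than the one without them. Is this a property of the problem? Or can small machines reach the sequential ratio as quickly with outliers as without?

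**Contributions.** We show that they can, up to $\log\log n$ factors and given polynomial total memory.

**Theorem 1.1.** *Fix $\delta\in(0,1)$. There is a randomized MapReduce algorithm that, for any $n$-point metric and any $k$ and $z$, finds with probability at least $1-1/n$ at most $k$ centers covering all but $z$ points within distance $2\,\mathrm{OPT}$. It uses $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ rounds, $O(n^\delta)$ memory per machine, $O((z+1)n^{2+\delta})$ total memory and polynomial time. If $(1+\varepsilon)z$ points may be discarded, where $0<\varepsilon\le1$, then total memory $O(n^{2+\delta}/\varepsilon)$ suffices.*

To our knowledge, no published algorithm reaches ratio 2 for this problem in polylogarithmically many rounds with such machines. We also obtain a 2-approximation in RNC (Corollary 4.3).

Our starting point is the weights of [23]. If representatives are picked greedily in *random* order, every point has expected weight exactly one. The true outliers therefore carry expected weight at most $z$, wherever they are. All remaining weight lies on at most $k$ representatives.

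This argument needs the distribution of the random greedy process up to an error below $1/(z+1)$. An arbitrary maximal independent set does not provide that, and neither do the guarantees of constant-round truncations of the process [2]. The exact simulations we know for small machines take $O(\log n)$ rounds [16] (improving [5]), or $O(\log\Delta\cdot\mathrm{poly}\log\log n)$ rounds for maximum degree $\Delta$ [7]. Our second result gives a sublogarithmic simulation on every graph.

**Theorem 1.2.** *Fix $\delta\in(0,1)$. Given an $n$-vertex graph $(V,E)$ and a uniformly random order of $V$, the greedy maximal independent set for that order can be computed exactly with $O(n^\delta)$ memory per machine and $O(|E|+n^{1+\delta})$ total memory. With probability $1-O(n^{-3})$, this takes $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ rounds.*

Finally, we show that a faster algorithm with any fixed ratio below 3 would give a correspondingly faster 2-approximation for vertex cover. When $k+z$ is small, the earlier algorithms use fewer rounds and much less communication than ours. We report no experiments.

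## 2 Preliminaries

**MapReduce.** Each machine has $O(n^\delta)$ words of memory. In a round it computes locally, and then sends and receives $O(n^\delta)$ words. For fixed $\delta$, sorting and prefix sums take $O(1)$ rounds and linear total memory [18]. The same therefore holds for aggregation by key and for batches of table lookups, including many lookups of one entry. Constants may depend on $\delta$, and $n$ is assumed large. We write $\log$ for $\log_2$.

**$k$-center with outliers.** The input is a set $U$ of $n$ points with a metric $d$, and integers $1\le k\le n$ and $0\le z<n$. We seek sets $X$ and $Z$ with $|X|\le k$ and $|Z|\le z$ that minimize $\max_{u\in U\setminus Z}d(u,X)$. The optimal value is $\mathrm{OPT}$. We always choose $X\subseteq U$, and our guarantee holds even if the optimum may use centers from a larger metric space.

We assume the distance matrix is stored across the machines. If distances are instead computed from pairs of points, the matrix can be built in $O(1)$ rounds with $O(n^2)$ total memory.

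**The sequential algorithm.** For a graph $G=(V,E)$, let $N[v]$ contain $v$ and its neighbors, and let $N[T]=\bigcup_{v\in T}N[v]$. Algorithm 1 is the Pivot procedure of Ailon, Charikar and Newman [1].

> **Algorithm 1** PIVOT$(G)$
> 1. Mark every vertex *alive*.
> 2. For each $v\in V$, in uniformly random order: if $v$ is alive, make $v$ a *pivot*, set $p(u)=v$ for every alive $u\in N[v]$, and mark these vertices *dead*.
> 3. Give each $v\in V$ the weight $w(v)=|\{u:p(u)=v\}|$.

The pivots form the greedy maximal independent set, and $p(u)$ is the earliest pivot in $N[u]$. Non-pivots have weight zero.

For the analysis, we generate the order from independent exponential times $\tau(v)$ of rate one, and say that $v$ *rings* at time $\tau(v)$. Let $A_t$ be the set of alive vertices at time $t$, and $A_{t-}$ the set just before $t$. An alive vertex has not yet rung. Our algorithms use only the order of the times.

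## 3 Random Greedy in MapReduce

In this section we prove Theorem 1.2. Algorithm 2 maintains a set $P$ of pivots found so far and the set $S=V\setminus N[P]$ of *pending* vertices. In each phase, a pending vertex keeps only its $f$ earliest pending neighbors among those that precede it. A similar truncation appears in the streaming algorithm of [11]. The short lists let us perform $h$ steps of deduction at once by graph exponentiation, as in [17].

Set
$$L=6\ln n,\qquad g=2^{\lceil\sqrt{\log n/\log\log n}\,\rceil},\qquad f=\lceil 6Lg\rceil .$$
Let $h$ be the largest power of two with $(f+1)^{2h+2}\le n^{\delta/2}$. Then $h=\Theta(\sqrt{\log n\log\log n})$.

> **Algorithm 2** PIVOT-MR$(G)$
> 1. Set $P=\emptyset$ and $S=V$.
> 2. While $S\neq\emptyset$, run the following phase.
>    - For $v\in S$, consider its neighbors in $S$ that precede it. Let $\Lambda(v)$ be the $f$ earliest of them. If there are at most $f$, take them all and call $v$ *complete*.
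>    - Set $P_0=\emptyset$. For $i=1,\dots,h$, let $P_i$ be the set of complete $v\in S$ such that $\Lambda(u)\cap P_{i-1}\ne\emptyset$ for every $u\in\Lambda(v)$.
>    - Add $P_h$ to $P$, and remove $N[P_h]$ from $S$.
> 3. Assign each $u$ to the earliest vertex of $P\cap N[u]$, and compute the weights.

**Proposition 3.1.** *For every order,* PIVOT-MR *has the same output as* PIVOT. *A phase takes $O(\log\log n)$ rounds, $O(n^\delta)$ memory per machine and $O(|E|+n^{1+\delta})$ total memory.*

*Proof.* Suppose that $P$ and $P_{i-1}$ contain only pivots, and let $v\in P_i$. Every earlier pending neighbor of $v$ is adjacent to a pivot, so it is not a pivot. A pivot outside $S$ must lie in $P$, because pivots are independent. Such a pivot is not adjacent to $v$, since $v\in S$. Thus $v$ has no earlier neighboring pivot, and so $v$ is a pivot.

By induction, $P$ contains only pivots. The earliest pending vertex belongs to $P_h$, so the loop ends. At that point $P$ dominates $V$ and hence contains every pivot.

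The lists and the removal of $N[P_h]$ are computed by sorting the edges. Whether $v\in P_h$ depends only on the lists and completeness flags of vertices reachable from $v$ in at most $2h$ list steps. This record has size at most $(f+1)^{2h+2}\le n^{\delta/2}$. To double the radius of its record, a vertex looks up the records of all vertices in it, receiving at most $n^\delta$ words. After $O(\log h)$ doublings, it decides membership in $P_h$ locally. $\square$

It remains to bound the number of phases. We state three intermediate lemmas, whose proofs are in the supplementary material. The first is the familiar decay of degrees under random greedy; see [5]. Let $\mathcal T$ be the set of powers of two in $[n^{-5},n]$.

**Lemma 3.2.** *With probability $1-O(n^{-3})$, the following hold.*

*(a) Every $\tau(v)$ lies in $[n^{-4},L]$.*

*(b) For all $s\in\mathcal T$ and $v\in A_s$, we have $|N[v]\cap A_s|\le L/s$.*

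*(c) For all $s\in\mathcal T$ and $v\in A_s$, fewer than $f$ vertices of $N[v]\cap A_s$ ring in $(s,gs]$.*

Write $x\to y$ if $x$ and $y$ are adjacent and $y$ is alive just before $x$ rings. For adjacent vertices this means $\tau(x)\le\tau(p(y))$, and it implies $\tau(x)<\tau(y)$. A *chain* is a sequence $x_1\to x_2\to\cdots\to x_j$. Chains are the query paths of the recursive greedy algorithm studied by Yoshida, Yamamoto and Ito [24].

Call a chain *dense* if it has no three consecutive non-pivots. The dependency paths of [16] alternate between pivots and non-pivots. Truncating the lists also creates dependencies between two non-pivots, so we need a bound for this larger class.

Set
$$K=\lceil24\ln(32L)\rceil,\qquad \ell=24K\lceil\log n\rceil=O(\log n\log\log n).$$
A link $x\to y$ is *light* if $\tau(x)\cdot|N[y]\cap A_{\tau(x)-}|\le K$, and *heavy* otherwise. We bound the two kinds by different arguments. Light links have few possible continuations. Heavy links into pivots require large disjoint sets of vertices to have stayed silent.

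**Lemma 3.3.** *With probability $1-O(n^{-3})$, every chain has at most $3K\log n$ light links.*

**Lemma 3.4.** *With probability $1-O(n^{-3})$, every chain with $\ell$ vertices has fewer than $\ell/6$ heavy links that end at a pivot.*

**Corollary 3.5.** *With probability $1-O(n^{-3})$, every dense chain has fewer than $\ell$ vertices.*

*Proof.* Otherwise, take $\ell$ consecutive vertices of a dense chain. At least $\ell/3-1$ of their links end at pivots. At most $\ell/8$ links are light by Lemma 3.3. So at least $5\ell/24-1\ge\ell/6$ heavy links end at pivots, contradicting Lemma 3.4. $\square$

The next lemma explains why a pivot can remain undiscovered. Either it lies at the end of a long chain, or it depends on an undiscovered pivot that rings much earlier.

**Lemma 3.6.** *Assume the conclusions of Lemma 3.2. Let $v_0$ be a pivot that is pending at the end of a phase. There is a dense chain to $v_0$ from a pivot $v'$ that was pending at the start of the phase, such that either the chain has $2h$ links or $\tau(v')\le 2\tau(v_0)/g$.*

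*Proof.* Let $S$ be the pending set at the start of the phase. If $u\in S$, then $p(u)\notin P$, and hence $p(u)\in S$.

We build the chain backwards. We maintain a pivot $v\in S\setminus P_i$, starting with $v=v_0$ and $i=h$. While $i\ge1$, one of three cases holds.

1. The vertex $v$ is complete, and some $u\in\Lambda(v)$ has $\Lambda(u)\cap P_{i-1}=\emptyset$ and $p(u)\in\Lambda(u)$. Then $p(u)\to u\to v$, and $p(u)\in S\setminus P_{i-1}$. Continue with $p(u)$ and $i-1$.
2. The vertex $v$ is complete, and some $u\in\Lambda(v)$ has $p(u)\notin\Lambda(u)$. Since $u$ is adjacent to the pivot $v$, it is a non-pivot, so $p(u)$ is an earlier pending neighbor of $u$. Therefore $\Lambda(u)$ consists of $f$ vertices earlier than $p(u)$. Put $y=u$, and note that $u\to v$.
3. The vertex $v$ is not complete. Put $y=v$.

If the first case occurs $h$ times, we have a chain with $2h$ links.

Otherwise we reach a vertex $y$ with $f$ pending neighbors $u'$ satisfying $\tau(u')<\tau(p(y))\le\tau(v)$. Each is a non-pivot, because $p(y)$ is the earliest pivot in $N[y]$. Each therefore satisfies $p(u')\to u'\to y$.

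Let $t$ be the least power of two with $t\ge\tau(v)$, and put $s=t/g$. By Lemma 3.2(a), $s\in\mathcal T$. Suppose all $f$ neighbors were alive at time $s$. Then they would all ring in $(s,gs]$, and $y$ would also be alive at time $s$. This contradicts Lemma 3.2(c).

So one of them has $\tau(p(u'))\le s<2\tau(v_0)/g$. Take $v'=p(u')\in S$. The resulting chain has at most two non-pivots between consecutive pivots. $\square$

**Proof of Theorem 1.2.** Assume the conclusions of Lemma 3.2 and Corollary 3.5. If a vertex is pending after $F$ phases, then so is its pivot. Apply Lemma 3.6 to phases $F,F-1,\dots,1$ in turn. The chains meet at pivots, so their concatenation is dense and has fewer than $\ell$ vertices.

At most $\ell/(2h)$ phases can contribute $2h$ links. Every other phase divides the ring time by at least $g/2$, and all ring times lie in $[n^{-4},L]$. Hence
$$F\le\frac{\ell}{2h}+\frac{5\log n}{\log(g/2)}=O\big(\sqrt{\log n\log\log n}\big).$$
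Proposition 3.1 completes the proof. $\square$

## 4 $k$-Center with Outliers

For $\rho\ge0$, let $G_\rho$ be the graph on $U$ that joins distinct points at distance at most $\rho$. Algorithm 3 runs the greedy process on this graph and keeps the heaviest pivots. It does not use $z$, and it uses $k$ only after the greedy process has ended.

> **Algorithm 3** HEAVIEST$(U,k,\rho)$
> 1. Run PIVOT-MR$(G_\rho)$ with a fresh random order.
> 2. Let $X$ be the $k$ pivots of largest weight, or all pivots if there are fewer than $k$.
> 3. Output $X$ and $Z=\{u:p(u)\notin X\}$.

Every point outside $Z$ is within distance $\rho$ of $X$, so we only need to bound $|Z|$. The key is a symmetry related to the one in [1], where the three vertices of a triangle are equally likely to be its pivot.

**Lemma 4.1.** *In every graph, $\mathbb E[w(v)]=1$ for every vertex $v$.*

*Proof.* We claim that $\Pr[p(u)=v]=\Pr[p(v)=u]$ for all $u$ and $v$. This is immediate unless $u$ and $v$ are distinct and adjacent.

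In that case, suppose $p(u)=v$. Both vertices are alive just before $\tau(v)$, so neither has rung before then. Exchange $\tau(u)$ and $\tau(v)$. The process before that moment is unchanged. Now $u$ rings while both are alive, so $p(v)=u$. The same argument applies with the roles reversed, and the exchange preserves the distribution of the times. This proves the claim. Consequently,
$$\mathbb E[w(v)]=\sum_u\Pr[p(u)=v]=\sum_u\Pr[p(v)=u]=1.\qquad\square$$

Let $\rho^*$ be the largest entry of the distance matrix that is at most $2\,\mathrm{OPT}$.

**Lemma 4.2.** *If $\rho\ge\rho^*$, then $\mathbb E|Z|\le z$. Moreover, for every $\varepsilon\ge0$,*
$$\Pr\big[|Z|\le(1+\varepsilon)z\big]\ \ge\ q:=\max\Big\{\frac1{z+1},\frac{\varepsilon}{1+\varepsilon}\Big\}.$$

*Proof.* Fix an optimal solution with outlier set $Z^*$. Each of its clusters has diameter at most $\rho^*$, so it is a clique of $G_\rho$ and contains at most one pivot. Thus at most $k$ pivots lie outside $Z^*$. By the choice of $X$, we have $w(X)\ge w(U\setminus Z^*)$.

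The weights sum to $n$, so
$$|Z|=n-w(X)\le w(Z^*).$$
By Lemma 4.1, the right side has expectation $|Z^*|\le z$.

If $z=0$, then $Z$ is empty. Otherwise, Markov's inequality gives $\Pr[|Z|\ge z+1]\le z/(z+1)$ and $\Pr[|Z|>(1+\varepsilon)z]\le1/(1+\varepsilon)$. Since $|Z|$ is an integer, the lemma follows. $\square$

**Proof of Theorem 1.1.** Take $\varepsilon=0$ for the version with at most $z$ outliers. To *test* a threshold $\rho$, run $R=\lceil 8\ln n/q\rceil$ independent copies of Algorithm 3 in parallel. Abandon any copy that exceeds the round bound of Theorem 1.2. Orders are generated from random keys in $\{1,\dots,n^5\}$, and a copy with a tie is also abandoned. The test *passes* if some copy returns $|Z|\le(1+\varepsilon)z$, in which case we keep that solution.

Suppose $\rho\ge\rho^*$. Since $q\ge1/n$, each copy succeeds with probability at least $q-O(n^{-3})\ge q/2$. So the test fails with probability at most $n^{-4}$.

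Sort the distinct entries of the distance matrix as $\rho_1<\dots<\rho_D$. Maintain indices $a<b$ such that we hold a solution of radius at most $\rho_b$, and either $a=0$ or a test of $\rho_a$ has failed. Initially $a=0$ and $b=D$, for which any single center suffices.

In each stage, test $\lceil n^{\delta/2}\rceil$ evenly spaced indices strictly between $a$ and $b$, or all of them if there are fewer. Replace $b$ by the smallest index that passes, if any. Then replace $a$ by the largest tested index below $b$, if any. After $O(1/\delta)$ stages, $b=a+1$.

With probability at least $1-1/n$, no test with $\rho\ge\rho^*$ fails. Then $a=0$ or $\rho_a<\rho^*$, and so $\rho_b\le\rho^*\le2\,\mathrm{OPT}$.

Steps 2 and 3 of Algorithm 3 take $O(1)$ rounds by sorting, so the round bound follows from Theorem 1.2. A stage runs $O(n^{\delta/2}R)$ copies, each with $O(n^2)$ total memory. The total is $O(n^{2+\delta}/q)$, which gives both memory bounds. $\square$

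**Corollary 4.3.** *Given the distance matrix, a 2-approximate solution with at most $k$ centers and at most $z$ outliers can be found with probability at least $1-1/n$ in polylogarithmic depth and polynomial work.*

*Proof.* Run the same algorithm, computing $P_1,\dots,P_h$ one after another instead of by exponentiation. There are polylogarithmically many steps. Each consists of sorting, counting and Boolean operations on polynomially many items. $\square$

## 5 A Barrier to Fewer Rounds

The fastest published bound we know for 2-approximate vertex cover with machines of memory $n^\delta$ is $\tilde O(\sqrt{\log n})$ rounds, through maximal matching [17]. The following reduction shows that a substantially faster version of Theorem 1.1 would improve it. It uses the standard device of duplicating points so that they cannot all be discarded. It is a reduction, and does not give an unconditional lower bound.

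**Proposition 5.1.** *Fix $\alpha<3$. Suppose $k$-center with outliers has an $\alpha$-approximation using $T(n)$ rounds, with $T$ nondecreasing, $O(n^\delta)$ memory per machine and polynomial total memory. Then vertex cover on $N$ vertices has a 2-approximation using $T(N^3)+O(1)$ rounds, $O(N^{3\delta})$ memory per machine and polynomial total memory.*

*Proof.* Create one point for each vertex and $N+1$ points for each edge, at most $N^3$ points in all. Set $z=N$. Distances between distinct points are as follows.

- A vertex point and an edge point are at distance 1 if the vertex is an endpoint of the edge.
- Two vertex points are at distance 2, as are two edge points whose edges share an endpoint.
- All other distances are 3.

Two points at distance 1 from a common point are at distance 2, so this is a metric.

Run the algorithm for all $k\le N$ in parallel. In each output, replace a vertex center by its vertex and an edge center by its two endpoints. Return the smallest resulting set that is a vertex cover.

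When $k$ is the size of a minimum vertex cover, $\mathrm{OPT}\le1$, because all vertex points can be discarded. The returned radius is then at most 2. Every edge has a point that is not discarded, and the center of that point contributes an endpoint of the edge. So this run gives a vertex cover of size at most $2k$. $\square$

## 6 Conclusion

Random greedy clustering has unbiased weights, and this reduces $k$-center with outliers to keeping the heaviest clusters. Together with an exact sublogarithmic simulation, it gives ratio 2 on machines whose memory is independent of $k$ and $z$, using polynomial total memory. We do not know whether the factor $z+1$ in the total memory can be removed while keeping the outlier budget exact. We also do not know whether ratio 2 is achievable in deterministic NC.

# Supplementary Material

This supplement proves Lemmas 3.2, 3.3 and 3.4. We use one standard fact about exponential clocks.

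**Silence bound.** Let $W_t$ be a set of vertices that have not rung before $t$, determined by the history before $t$. Fix an interval of length $s$ and condition on the history at its start. The probability that $|W_t|\ge m$ throughout the interval, and that no vertex rings while it belongs to $W_t$, is at most $e^{-ms}$.

To see this, multiply the indicator that no such ring has occurred by $\exp(\int|W_t|\,dt)$. The product is a martingale of mean one, and it is at least $e^{ms}$ on the event in question.

**Proof of Lemma 3.2.** Part (a) fails with probability at most $n(n^{-4}+e^{-L})$.

For (b), apply the silence bound on $(0,s]$ with $W_t=N[v]\cap A_{t-}$. This set only shrinks, and a ring in it leaves $v$ dead. So a fixed pair $(v,s)$ violates (b) with probability at most $e^{-L}=n^{-6}$.

For (c), condition on a history up to time $s$ in which $|N[v]\cap A_s|\le L/s$. Each of these vertices rings in $(s,gs]$ independently, with probability at most $gs$. The expected number of rings is at most $Lg\le f/6$. By a Chernoff bound, the probability of $f$ or more rings is at most $2^{-f}\le n^{-6}$.

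A union bound over the $O(n\log n)$ pairs $(v,s)$ finishes the proof. $\square$

**Proof of Lemma 3.3.** We use a weighted, time-dependent version of the martingale count of query paths in [14].

Call a sequence $(x_1,\dots,x_j,x_{j+1})$ with $j\ge1$ *open at time $t$* if:

- $x_1\to\cdots\to x_j$ is a chain, and $x_1,\dots,x_{j-1}$ have rung by time $t$;
- $x_j$ has not rung by time $t$;
- $x_{j+1}$ is a neighbor of $x_j$ and is alive at time $t$.

Its *value* is $2^a$, where $a$ is the number of light links in $x_1\to\cdots\to x_j$. Openness and value are determined by the history up to time $t$. Let $M_t$ be the total value of the open sequences. Then $M_0=2|E|\le n^2$.

Consider an open sequence of value $\mu$ that ends in $x,y$, and put $b=|N[y]\cap A_t|$. It stops being open when $y$ dies, which happens at rate $b$. It also stops being open when $x$ rings, which happens at rate one.

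When $x$ rings, the sequence produces one new open sequence for each neighbor of $y$ that is still alive. There are at most $b$ of these. Each has value $2\mu$ if $bt\le K$, and value $\mu$ otherwise. Every open sequence with $j\ge2$ is produced in this way, at the moment when $x_{j-1}$ rings.

The contribution of our sequence to the drift of $M_t$ is therefore at most
$$-\mu b+\mu b\,(1+\mathbf 1[bt\le K])\ \le\ \mu\min\{n,K/t\}.$$
It follows that
$$M_t\exp\Big(-\int_0^t\min\{n,K/r\}\,dr\Big)$$
is a nonnegative supermartingale. For $t\le L$, the integral is at most $K\ln(enL)$. By the maximal inequality, with probability at least $1-n^{-3}$,
$$M_t\le n^5(enL)^K\qquad\text{for all }t\le L.$$

Assume this bound and Lemma 3.2(a). A chain with at least two vertices is an open sequence just before its next-to-last vertex rings. Its value then accounts for every link except the last. Its number of light links is thus at most
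$$1+5\log n+K\log(enL)\le3K\log n.\qquad\square$$

**Proof of Lemma 3.4.** We describe each offending chain by a code that reveals its vertices well before they ring. We then take a union bound over codes.

*Codes.* A code consists of:

- two vertices $x_1,x_2$;
- powers of two $\sigma_1\le\dots\le\sigma_\ell\le L$, with every $\sigma_i/2\in\mathcal T$;
- for each $3\le i\le\ell$, a positive integer $a_i\le 2L/\sigma_{i-2}$;
- a set $H\subseteq\{1,\dots,\ell-1\}$ of size $\ell/6$.

For $i\ge3$, the code defines $x_i$ as the $a_i$-th vertex, in order of identifiers, of $N[x_{i-1}]\cap A_{\sigma_{i-2}/2}$. If there is no such vertex, then $x_i$ and all later vertices are undefined. By induction, for a fixed code, $x_i$ is determined by the history up to time $\sigma_{i-2}/2$.

For $s\in\mathcal T$, put
$$R_s=\{x_i:\sigma_i=s\},\qquad T_s=\{x_{i+1}:i\in H,\ \sigma_i=2s\}.$$
Let $r_s$ and $m_s$ be the numbers of indices $i$ in these two definitions. Both sets are determined by the history up to time $s$. Let $E_s$ be the event that their vertices are defined and that:

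1. $R_s$ consists of $r_s$ distinct vertices, all of which ring in $(s,2s]$;
2. $T_s\subseteq A_{2s}$ and $|N[T_s]\cap A_{2s}|\ge m_sK/(4s)$.

*An offending chain has a code for which all $E_s$ hold.* Assume the conclusions of Lemma 3.2. Let $x_1\to\cdots\to x_\ell$ have at least $\ell/6$ heavy links that end at pivots. Let $H$ consist of $\ell/6$ indices $i$ for which $x_i\to x_{i+1}$ is such a link. Put $t_i=\tau(x_i)$, and choose the power of two $\sigma_i$ with $t_i\in(\sigma_i,2\sigma_i]$. By Lemma 3.2(a), these values are admissible.

For $i\ge3$, both $x_{i-1}$ and $x_i$ are alive just before $t_{i-2}$, and hence at time $\sigma_{i-2}/2$. Lemma 3.2(b), applied to $x_{i-1}$, provides an admissible $a_i$ that selects $x_i$. Condition 1 holds because times strictly increase along a chain.

For $i\in H$, let $B_i=N[x_{i+1}]\cap A_{t_i-}$. We claim that these sets are pairwise disjoint. Let $i<i'$ belong to $H$. Pivots are not adjacent, so $i'\ge i+2$. The pivot $x_{i+1}$ leaves all of $B_i$ dead at time $t_{i+1}$, which is earlier than $t_{i'}$. The claim follows.

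Now let $i\in H$ have $\sigma_i=2s$, so that $2s<t_i\le4s$. Then $x_{i+1}\in B_i\subseteq A_{2s}$. The link is heavy, so $|B_i|>K/t_i\ge K/(4s)$. Together with disjointness, this gives condition 2.

*The probability for a fixed code.* Condition on the history up to time $s$. Condition 1 has probability at most $s^{r_s}$. Condition further on ring times for $R_s$ that satisfy it. The other clocks that have not rung remain independent exponentials.

For $t\in(s,2s]$, put $W_t=(N[T_s]\cap A_{t-})\setminus R_s$, and suppose condition 2 holds. No vertex of $R_s$ is alive at time $2s$, so $|W_t|\ge m_sK/(4s)$ throughout the interval. Moreover, no vertex rings while in $W_t$, since it would become a pivot and leave a vertex of $T_s$ dead. The silence bound gives
$$\Pr[E_s\mid\text{history up to time }s]\le s^{r_s}e^{-m_sK/4}.$$

The event $E_s$ is determined by time $2s$, so we can multiply these bounds in increasing order of $s$. Since $\sum_sm_s=\ell/6$,
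$$\Pr\Big[\bigcap_sE_s\Big]\le e^{-K\ell/24}\prod_{i=1}^{\ell}\sigma_i .$$

*The union bound.* For fixed $\sigma_1,\dots,\sigma_\ell$, the number of choices of $a_3,\dots,a_\ell$, multiplied by $\prod_i\sigma_i$, is at most
$$\prod_{i=3}^{\ell}\frac{2L}{\sigma_{i-2}}\cdot\prod_{i=1}^{\ell}\sigma_i=(2L)^{\ell-2}\sigma_{\ell-1}\sigma_\ell\le(2L)^\ell .$$
There are at most $n^2$ choices of $x_1,x_2$ and at most $2^\ell$ choices of $H$. The number of nondecreasing sequences $\sigma$ is at most $2^{\ell+|\mathcal T|}\le4^\ell$. By the choice of $K$, the sum of the probabilities over all codes is at most
$$n^2\big(16L\,e^{-K/24}\big)^\ell\le n^2\,2^{-\ell}\le n^{-3}.$$
Adding the failure probability of Lemma 3.2 completes the proof. $\square$
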